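# Uniform Estimates for the Completion Time of Reliable Dissemination in Lossy Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to deliver a file to every node of a network is a basic design parameter. We study it on a full $K$-ary multicast tree of height $h$ with $n=K^h$ end users, a file of $M$ packets, and independent packet losses of probability $p$. Yadgar, Cohen and Gurewitz bounded the expected completion time between two different multiples of $\log n$. Branching random walk theory closes this gap when $K$, $M$ and $p$ are fixed.

We give estimates that hold for all $K,h,M,p$ at once, with absolute constants. The probability of missing a deadline is determined up to a constant factor, for every deadline. The expected completion time is $\alpha Mh-\theta_*^{-1}\log(\theta_*\sigma_*h^{3/2})+O(1+1/\theta_*)$, where $\alpha,\theta_*,\sigma_*$ are explicit in terms of $K,M,p$. If $K\to\infty$ and $p$ is bounded away from zero, the completion time is asymptotically distributed as the maximum over $n/h$ independent paths, uniformly in $h$ and $M$, and we bound the rate of convergence. These results follow from extreme value theorems for log-concave link delays that satisfy a variance condition.

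## I. Introduction

Software updates and configuration data are commonly pushed to a large set of devices along a multicast tree. Links lose packets, so each node repeats its transmissions until its children hold the data. The *completion time* $M_n$ is the time at which the last of the $n$ end users is served. It is a maximum of strongly correlated, integer-valued random variables.

Yadgar, Cohen and Gurewitz [1] analysed $M_n$ using Extreme Value Theory (EVT). For one packet on a binary tree, their main result is
$$\Big(\frac1{1-p}+\frac1{\log_2(1/p)}+o(1)\Big)\log_2 n\le \mathbb E[M_n]\le(\alpha+o(1))\log_2 n,$$
where $\alpha$ is the constant for $n$ independent paths. They also considered files of $M$ packets, and degrees $K$ that grow with $n$. There they obtained the leading order in some regimes.

The arrival times form a Branching Random Walk (BRW). For *fixed* $K,M,p$, known theorems therefore show that $\alpha$ is the correct constant, and give $\mathbb E[M_n]$ up to $O(1)$ [4], [5]. The error terms in these theorems depend on the degree and on the link distribution. They do not cover a wide and shallow tree, a file that grows with the network, or a loss probability that shrinks with it. Our purpose is to remove this dependence.

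The guiding principle is that *the tree behaves like $n/h$ independent paths*, whatever the values of the four parameters.

### Main contribution

- For log-concave link delays satisfying a variance condition, we determine the whole upper tail of the maximum up to *absolute* constant factors (Theorem 1). The condition holds in the multicast model for all $K,h,M,p$.
- We locate $M_n$ and $\mathbb E[M_n]$ within $O(1+1/\theta_*)$, again with an absolute constant (Theorem 3). For one packet and fixed $p$, the error is a bounded number of slots on every full tree, from the star to the binary tree. For fixed $K$ and $p$ it is $O(\sqrt M)$, compared with $o(M\log n)$ in [1].
- For $K\to\infty$ and $p$ bounded away from zero, we find the asymptotic distribution of $M_n$, uniformly in $h$ and $M$ (Theorem 4). For one packet, the approximation by $n/h$ paths has error $O(\log\log K/\log K)$, and this order is optimal. For constant height the extremal index is $1/h$. This settles a case in which the local dependence condition of [1] fails.

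Section II reviews related work. Sections III and IV give the model and preliminaries. Section V contains the general extreme value results, and Section VI applies them to the completion time. Sections VII and VIII treat long files and large degrees, and Section IX concludes.

## II. Related Work

Bhagwat *et al.* [2] and Ghaderi *et al.* [3] studied the number of transmissions needed for reliable multicast. The completion time under link-by-link error control is the subject of [1], whose model we adopt.

### Extreme values on trees

For a fixed BRW, Hammersley, Kingman and Biggins found the speed of the maximum (see [4]). Addario-Berry and Reed [5] determined its mean up to $O(1)$, including the logarithmic correction with coefficient $3/2$. Aïdékon [6] proved convergence in law for non-lattice steps. The lattice case is treated by Bramson, Ding and Zeitouni [7] and by Chataignier and Luo [8]. The latter also found exact tail asymptotics for deviations $O(\sqrt h)$, and Luo [9] treated deviations of order $h$. For a fixed law and in their own ranges, the limit theorems of [6]–[9] are more precise than our estimates. What is new in Theorems 1 and 3 is that one pair of constants serves all degrees, heights, admissible step laws and levels.

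Growing degrees have been studied in the theory of random energy models. Bovier and Kurkova [10] treated Gaussian steps with finitely many levels. Kistler and Schmidt [11] obtained a Gumbel limit for Gaussian steps when the number of levels is a fractional power of $\log n$. Belloum [12] studied growing blocks, in which a step is a sum of $b$ increments and a family is the $b$-th generation of a branching process. In our notation, this ties $\log K$ to a constant multiple of $M$. These works are the closest to Theorems 2 and 4, which need no relation between $K$, $h$ and $M$ and which give a rate.

Several of our tools are borrowed. Exponential tilting with a truncated second moment is standard [5], [7]. Cyclic rotation of the steps is classical [13], and is used on trees in [5], [12]. Lemma 3 is a uniform version of local bounds for conditioned walks [14], [15]. Bachmann [16] exploited log-concavity of the steps of a BRW.

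## III. Problem Formulation

Let $K\ge2$, $h\ge1$ and $M\ge1$ be integers, let $0<p<1$, and put $n=K^h$. A node starts transmitting once it holds the file, and a child decodes after $M$ successful receptions. Each transmission takes one slot and is lost on each link independently with probability $p$.

The numbers of lost slots on the links are thus independent copies of a Negative Binomial (NB) variable $W$:
$$\Pr(W=k)=\binom{k+M-1}{k}p^k(1-p)^M,\qquad k\ge0 .$$
Let $T=W_1+\dots+W_h$ be the sum along one root-to-leaf path, and let $Y$ be the largest of the $n$ path sums. Then $M_n=Mh+Y$. We compare $\Pr(Y\ge x)$ with
$$\Lambda=\Lambda(x)=\frac nh\Pr(T\ge x).\tag{1}$$
Note that $n/h\ge K$.

Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive *absolute* constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$.

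## IV. Preliminaries

### A. Log-concave distributions

A nonnegative sequence $f$ on $\mathbb Z$ is *log-concave* if its support is an interval and $f(k)^2\ge f(k-1)f(k+1)$. This property is preserved by convolution [17], by positive powers, and by multiplication by $e^{\theta k}$. The following facts are standard.

**Lemma 1.** *Let $Z$ have a log-concave mass function $f$, mean $m$ and standard deviation $v$.*

(a) *$\max f\lesssim 1/(1+v)$, and $\mathbb E\,e^{c|Z-m|/(1+v)}\le4/3$.*

(b) *If $v\ge1/4$, then $\Pr(Z\ge m+cv)\ge c$ and $\Pr(Z\le m-cv)\ge c$.*

(c) *$f(k)\gtrsim1/(1+v)$ for all integers $k$ with $|k-m|\le c(1+v)$.*

(d) *If $Z\ge0$ and $m\le1/4$, then $f(0)\ge3/4$ and $f(1)\asymp\mathbb EZ^3\asymp m$.*

*Proof.* See Appendix A. ∎

For $W\ge0$, let $\psi(\theta)=\log\mathbb Ee^{\theta W}$. The *tilted law* is $Q(W=k)=e^{\theta k-\psi(\theta)}\Pr(W=k)$, and the steps remain independent under $Q$. We denote its mean and variance by $\mu$ and $\sigma^2$, and put $I=\theta\mu-\psi(\theta)$. For $\theta>0$ we have $I\le\theta\mu$.

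### B. The Negative Binomial distribution

The NB law is log-concave. For $\theta<\log(1/p)$, tilting replaces $p$ by $pe^\theta$. Hence
$$\mu=\frac{Mpe^\theta}{1-pe^\theta},\qquad \sigma^2=\psi''(\theta)=\frac{Mpe^\theta}{(1-pe^\theta)^2}=\mu+\frac{\mu^2}M,\tag{2}$$
and $\mu$ takes every positive value. We have $\psi''(u)\le\sigma^2e^{u-\theta}$ for $u\le\theta$, and $I=\int_0^\theta u\psi''(u)\,du$. Together with $I\le\theta\mu$, this gives, for $\theta>0$,
$$\theta\sigma\ge\max\{\sqrt{2I},\,I/\sqrt M\},\qquad \mu-\mathbb EW\le\sigma^2\min\{1,\theta\}.\tag{3}$$

## V. New Extreme Value Results for Sums Along a Tree

In this section $W$ need not be NB. We assume only the following.

**Condition $(H_x)$:** The level $x\ge1$ is an integer, $W$ is log-concave on $\{0,1,\dots\}$, and for some real $\theta$ the tilted law has mean $\mu=x/h$ and variance $\sigma^2\ge\min\{1,\mu\}$.

By (2), the NB law satisfies $(H_x)$ for every $x\ge1$. For $\theta>0$ put
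$$\rho=1+\frac1\theta,\qquad\varepsilon=\frac{\rho}{1+\sigma},\qquad\tau=\frac{\sigma^2}{1+\sigma}.$$
We call the case $\sigma<1/2$ *sparse*. In that case $\mu\le\sigma^2<1/4$, and Lemma 1(d) gives $\tau\asymp\sigma^2\asymp\mu$. Otherwise $\tau\asymp\sigma\asymp1+\sigma$.

**Lemma 2.** *Assume $(H_x)$. If $\theta\le0$, then $\Pr(T\ge x)\ge c$. If $\theta>0$, then*
$$\Lambda\asymp\frac nh e^{-hI}\min\Big\{1,\frac{\rho}{1+\sigma\sqrt h}\Big\}\ge \frac{n\,e^{-hI}}{h^{3/2}}\min\{1,\varepsilon\}.\tag{4}$$
*Moreover, there are absolute constants $c_0,c_1\in(0,1)$ such that*
$$\theta\tau\ge c_1\tag{5}$$
*whenever $\Lambda\le c_0$, and also whenever $\theta>0$ and $\varepsilon\le1/4$.*

*Proof.* Under $Q$, the sum $T$ is log-concave with mean $x$ and variance $\sigma^2h$. If $\theta\le0$, stochastic domination and Lemma 1(c) give $\Pr(T\ge x)\ge Q(T\ge x)\ge c$. If $\theta>0$, then (4) follows from Lemma 1(a),(c) and
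$$\Pr(T\ge x)=e^{-hI}\sum_{i\ge0}e^{-\theta i}Q(T=x+i).$$

For small $c_0$, the bound $\Lambda\le c_0$ forces $\theta>0$. If $\varepsilon\le1/4$, then $\sigma\ge3+4/\theta$, so $\theta\tau\ge2$. If $\varepsilon>1/4$, then $\Lambda\gtrsim2^hh^{-3/2}e^{-hI}$, so $\Lambda\le c_0$ with $c_0$ small forces $e^I>3/2$. In the sparse case, (5) now follows from $I\le\theta\mu\le\theta\sigma^2$. Otherwise, $e^I=\mathbb E_Qe^{-\theta(W-\mu)}$ and Lemma 1(a) give $\theta(1+\sigma)\ge c$. ∎

Up to and including Proposition 1, we assume $(H_x)$ and (5). These imply
$$\varepsilon\lesssim1,\qquad \frac1{1+\sigma}\le\frac1\tau\lesssim\varepsilon\theta.\tag{6}$$
In the sparse case they also imply $\theta\gtrsim1$ and $\rho\asymp\varepsilon\asymp1$.

Fix $z\in[0,c_2h\tau]$, where $c_2\le1$ is a small absolute constant, and put $a=(x-z)/h$. In the sparse case, $\mu/2\le a\le\mu$. Along a path let
$$X_i=W_i-a,\qquad S_j=X_1+\dots+X_j,\qquad S_0=0,$$
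so that $T\ge x$ is the event $S_h\ge z$. Define
$$\kappa=\log K+\psi(\theta)-\theta a,\qquad w_j=\frac1{j(1+\sigma\sqrt j)},\qquad A_j=\rho w_je^{\kappa j}.$$
For $s,y\ge0$, let
$$B_j(s,y)=K^j\Pr\Big(\max_{0\le i\le j}S_i\le s,\ S_j=s-y\Big).$$
The next lemma bounds this expected number of nodes.

**Lemma 3.** *For $j\ge1$ and $s,y\ge0$,*
$$B_j(s,y)\lesssim\frac{A_j}\rho\Big(1+\frac s{1+\sigma}\Big)\Big(1+\frac y\tau\Big)e^{-\theta(s-y)}.$$

*Proof.* See Appendix B. ∎

Put $t=1/(4+\log^+(1/\varepsilon))$, so that $\varepsilon\lesssim t\le1/4$. Write $\|u\|$ for the distance from $u$ to $\mathbb Z$.

**Lemma 4.** *We have $A_h\asymp e^{\theta z}\Lambda$, and $A_j\lesssim1+A_h$ for $1\le j\le h$. For $\gamma\in\{1-t,1\}$,*
$$\sum_{k=1}^{h-1}(A_kA_{h-k})^\gamma e^{-t\theta\|ak\|/2}\lesssim\varepsilon A_h^\gamma .$$
*Outside the sparse case, the exponential factor may be omitted.*

*Proof.* See Appendix C. ∎

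Call a leaf *late* if $S_h\ge z$, and *good* if in addition $S_h=\max_{0\le i\le h}S_i$. A node at depth $j\in[1,h-1]$ is a *peak* if the path of some late leaf below it attains its maximum at $j$. Since $z\ge0$, every late leaf is good or lies below a peak. We use three expectations:

- $\ell$, the expected number of good leaves;
- $\Delta$, the expected number of ordered pairs of distinct good leaves below the same child of the root;
- $R$, the expected number of peaks.

**Proposition 1.** *Let $U=1+z/(1+\sigma)$.*

(a) *$\ell\asymp U\Lambda$. If $z=0$ and $\varepsilon\le1/4$, then $\Lambda\le\ell\le(1+C\varepsilon)\Lambda$.*

(b) *$\Delta\lesssim\varepsilon U\Lambda(1+A_h)$.*

(c) *$R\lesssim\varepsilon t^{-1}Ue^{-\theta z}(1+A_h)$.*

*Proof.* See Appendix D. ∎

We can now give the two main results of this section.

**Theorem 1.** *Assume $(H_x)$. If $\Lambda\le c_0$, then $\theta>0$ and*
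$$\Pr(Y\ge x)\asymp\Lambda\,\min\Big\{h,\ 1+\frac{\log(1/\Lambda)}{\theta(1+\sigma)}\Big\}.\tag{7}$$
*For every value of $\Lambda$,*
$$c\min\{1,\Lambda\}\le\Pr(Y\ge x)\le C\Lambda\log(e+1/\Lambda).\tag{8}$$

*Proof.* Let $\Lambda\le c_0$, so that (5) holds. Put $z_0=\theta^{-1}\log(1/\Lambda)$ and $z=\min\{z_0,c_2h\tau\}$. Then $A_h\lesssim1$, and $U\Lambda\lesssim\Lambda(1+\log(1/\Lambda))\le1$.

By Proposition 1, the number $N$ of good leaves satisfies $\mathbb EN^2\le\ell+\Delta+\ell^2\lesssim\ell$. Therefore
$$\Pr(Y\ge x)\ge\ell^2/\mathbb EN^2\gtrsim U\Lambda .$$
Let $U_0$ be the minimum in (7). Since $U\le2h$ and $z\le z_0$, we have $U\le2U_0$. It remains to show that $U_0\lesssim U$ and $\Pr(Y\ge x)\lesssim U\Lambda$. There are three cases.

*Case $z=z_0$.* Here $U_0\le U$ and $e^{-\theta z}=\Lambda$, so $\Pr(Y\ge x)\le\ell+R\lesssim U\Lambda$.

*Case $z<z_0$, not sparse.* Here $U\asymp h\ge U_0$, and the union bound gives $\Pr(Y\ge x)\le h\Lambda$.

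*Case $z<z_0$, sparse.* Here $U\asymp x$. By (4) and $hI\le\theta x$, we have $\Lambda\gtrsim e^{-\theta x}$. Thus $z_0\lesssim x$ and $U_0\lesssim U$. Now consider the first link on which a path sum reaches $x$. Since $\sum_{j\le h}K^j\le2n$, exchangeability gives
$$\Pr(Y\ge x)\le2n\Pr(W_1\ge1,\,T\ge x)\le2\Lambda\,\mathbb E[T\mid T\ge x].$$
By Lemma 1(a),(c) applied under $Q$, we have $\Pr(T=x+i)\lesssim e^{-\theta i}\Pr(T=x)$. As $\theta\gtrsim1$, the conditional mean is at most $x+C$. This proves (7).

For $\Lambda\le c_0$, (8) follows from (7) and (5). For $\Lambda>c_0$, only the lower bound needs proof. Multiply the mass function of $W$ by $e^{-\lambda k}$, with $\lambda\ge0$, and renormalise. We call this operation *lowering*. It decreases $Y$ stochastically, and it preserves $(H_x)$ with the same $Q$ and with $\theta+\lambda$ in place of $\theta$.

Under lowering, $\Lambda$ is continuous in $\lambda$. It tends to $0$ as $\lambda\to\infty$, because $x/h$ exceeds the smallest value of $W$. Lower until $\Lambda=c_0$, and apply (7). ∎

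When $\varepsilon$ is small, the factor $1/h$ in (1) is asymptotically exact.

**Theorem 2.** *Assume $(H_x)$, $\theta>0$ and $\varepsilon\le1/4$. Then*
$$\big|\Pr(Y<x)-e^{-\Lambda}\big|\le C\varepsilon\log(1/\varepsilon)+1/K .$$

*Proof.* Take $z=0$. Let $\pi$ be the probability that a given child of the root has a late leaf in its subtree. By independence, $\Pr(Y<x)=(1-\pi)^K$, which is within $1/K$ of $e^{-K\pi}$.

The Bonferroni inequality and the definition of a peak give $\ell-\Delta\le K\pi\le\ell+R$. By Proposition 1,
$$|K\pi-\Lambda|\lesssim\varepsilon\log(1/\varepsilon)(1+\Lambda)^2 .$$
If $\Lambda\le\log(1/\varepsilon)$, the right side is bounded. Hence $|e^{-K\pi}-e^{-\Lambda}|\lesssim e^{-\Lambda}|K\pi-\Lambda|\lesssim\varepsilon\log(1/\varepsilon)$.

If $\Lambda>\log(1/\varepsilon)$, then $e^{-\Lambda}<\varepsilon$. Lower $W$ until $\Lambda=\log(1/\varepsilon)$. The new parameter $\varepsilon'$ is at most $\varepsilon$, so the first case applies to the lowered law. It gives $\Pr(Y<x)\le\varepsilon+C\varepsilon\log(1/\varepsilon)+1/K$, and by domination the same bound holds for the original law. ∎

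For continuous delays, no variance condition is needed.

**Corollary 1.** *If $W$ has a log-concave density on $\mathbb R$, then (8) holds for all $K$, $h$ and all real $x$ with $\Lambda(x)>0$.*

*Proof.* Conditioning $W$ on growing intervals, and translating, reduces the claim to a support $[0,d]$ and a level $0<x<hd$. The variable $\lfloor rW\rfloor$ is log-concave. As $r\to\infty$, the cumulant generating function of $\lfloor rW\rfloor/r$ and its derivatives converge locally uniformly to those of $W$. So the tilt of $\lfloor rW\rfloor$ with mean $\lceil rx\rceil/h$ exists for large $r$, and its variance tends to infinity. Apply (8) at level $\lceil rx\rceil$ and let $r\to\infty$, using that $T$ and $Y$ have no atoms. ∎

## VI. Analysis of the Completion Time

We return to the NB law. Theorem 1 already gives $\Pr(M_n\ge Mh+x)$ up to an absolute factor, for every $x\ge1$. We now derive an explicit centring.

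On $(0,\log(1/p))$, $I$ increases from $0$ to $\infty$. Let $\theta_*$ be the point where $I=\log K$, and let $Q_*,\mu_*,\sigma_*$ be the corresponding quantities. Put $\alpha=1/(1-pe^{\theta_*})$. Then $\alpha$ is the root larger than $1/(1-p)$ of the equation used in [1],
$$\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}\,p^{\alpha-1}(1-p)=K^{-1/M},$$
and
$$\theta_*=\log\frac{\alpha-1}{\alpha p},\qquad\mu_*=M(\alpha-1),\qquad\sigma_*^2=M\alpha(\alpha-1).$$
Define
$$b_n=\alpha Mh-\frac1{\theta_*}\log\big(\theta_*\sigma_*h^{3/2}\big),\qquad\rho_*=1+\frac1{\theta_*}.\tag{9}$$
Write $b=b_n-Mh$ and $v=\sigma_*\sqrt h$. A change of measure gives, for every integer $x$,
$$\Lambda(x)=\theta_*v\,e^{-\theta_*(x-b)}\sum_{i\ge0}e^{-\theta_*i}Q_*(T=x+i).\tag{10}$$
By (3), $\theta_*\sigma_*\ge1$. Hence $h\le(\theta_*v)^2$, and
$$0\le h\mu_*-b\le3v\,\frac{\log(\theta_*v)}{\theta_*v}.\tag{11}$$
Note that (8) holds trivially for $x\le0$.

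### A. Lower bound

**Lemma 5.** *There is an integer $x_0\ge b-C\rho_*$ with $\Pr(Y\ge x_0)\ge c$.*

*Proof.* By (8), it suffices to have $\Lambda(x_0)\ge c$. Let $C_1$ be a large absolute constant.

If $v\ge C_1\rho_*$, then (11) and Lemma 1(c) give $Q_*(T=k)\gtrsim1/v$ for all integers $k\in[b-1,b+\rho_*]$. By (10), $\Lambda(\lfloor b\rfloor)\gtrsim\theta_*\rho_*\ge1$.

If $v<C_1\rho_*$, then (3) and (11) give $b-\mathbb ET\le v^2\min\{1,\theta_*\}\lesssim\rho_*$. Also $\operatorname{Var}T\le v^2\lesssim\rho_*^2$. Chebyshev's inequality yields $\Pr(T\ge b-C\rho_*)\ge1/2$. ∎

### B. Upper bound

**Lemma 6.** *For $u\ge1$, $\Pr(Y\ge b+u\rho_*)\lesssim e^{-u/2}$.*

*Proof.* By (10) and Lemma 1(a),
$$\Lambda(x)\lesssim(1+\theta_*)e^{-\theta_*(x-b)}\le e^{-\theta_*(x-b-1)}.$$
At $x=\lceil b+u\rho_*\rceil$, the last expression is at most $e^{-u}$. Finally, (8) implies $\Pr(Y\ge x)\lesssim\sqrt{\Lambda(x)}$. ∎

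### C. Summary

**Theorem 3.** *There are absolute constants $c,C$ such that, for all $K\ge2$, $h\ge1$, $M\ge1$, $0<p<1$ and $u\ge0$,*
$$\Pr\big(|M_n-b_n|\ge u\rho_*\big)\le Ce^{-cu}.$$
*In particular,*
$$\Big|\mathbb E[M_n]-\alpha Mh+\frac1{\theta_*}\log\big(\theta_*\sigma_*h^{3/2}\big)\Big|\le C\Big(1+\frac1{\theta_*}\Big).$$

*Proof.* Lemma 6 gives the upper tail. For the lower tail, let $F_h(x)=\Pr(Y<x)$, and let $f$ be the mass function of $W$. Then $F_0=\mathbf 1_{\{x\ge1\}}$ and $F_h=(f*F_{h-1})^K$, so $F_h$ is log-concave.

By Lemmas 5 and 6, there are an absolute $c_3>0$ and integers $b-C\rho_*\le x_0<x_1\le b+C\rho_*$ with $F_h(x_0)\le1-2c_3$ and $F_h(x_1)\ge1-c_3$. Log-concavity gives, for integers $i\ge0$,
$$F_h\big(x_0-i(x_1-x_0)\big)\le\big(F_h(x_0)/F_h(x_1)\big)^i\le(1-c_3)^i .$$
This is the lower tail. Integrating both tails bounds the mean. ∎

For fixed $K,M,p$, Theorem 3 reduces to the estimate of [5]. The next two sections let the parameters vary.

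## VII. Completion Time with $M$ Messages

**Corollary 2.** *Fix $K$ and $p$. Uniformly in $M\ge1$ and $h\ge1$,*
$$\mathbb E[M_n]=\alpha Mh-\frac3{2\theta_*}\log h+O(\sqrt M).$$
*Moreover, $1/\theta_*\sim(1-p)^{-1}\sqrt{Mp/(2\log K)}$ as $M\to\infty$.*

*Proof.* As $M\to\infty$, $I/M=(\log K)/M\to0$, so $\theta_*\to0$. By (2) and the integral formula for $I$, we get $\sigma_*^2\sim Mp/(1-p)^2$ and $\theta_*^2\sigma_*^2\to2\log K$. Apply Theorem 3. ∎

The file length may thus grow with $n$ at any rate, and the error does not increase with the height.

## VIII. Completion Time with $K$ Child Nodes

### A. Arbitrary $K$

**Corollary 3.** *Fix $p$ and let $M=1$. Uniformly in $K\ge2$ and $h\ge1$,*
$$\mathbb E[M_n]=\alpha h-\frac1{\theta_*}\Big(\frac32\log h+\log\log K\Big)+O(1).$$

*Proof.* The parameter $\theta_*$ lies between its value at $K=2$ and $\log(1/p)$. The equation $\theta_*(\alpha-1)-\log((1-p)\alpha)=\log K$ then shows that $\alpha$ and $\sigma_*$ are of order $\log K$. Apply Theorem 3. ∎

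### B. $K$ growing with $n$

Let $L=\log K$, and define
$$\delta=\min\Big\{\frac1{\sqrt L},\frac{\sqrt M}L\Big\},\qquad g(m)=\frac{m^{m+1/2}e^{-m}}{m!},\qquad \hat b_n=b_n+\frac1{\theta_*}\log\frac{\theta_*\,g(Mh)}{1-e^{-\theta_*}} .$$

**Theorem 4.** *Fix $p_0\in(0,1)$ and let $p_0\le p<1$.*

(a) *For all $K,h,M$,*
$$\sup_{x\in\mathbb Z}\Big|\Pr(M_n<Mh+x)-\exp\Big(-\frac nh\Pr(T\ge x)\Big)\Big|\le C(p_0)\,\delta\log(2+L).$$

(b) *As $K\to\infty$, uniformly in $h$, $M$ and $p\ge p_0$,*
$$\sup_{x\in\mathbb Z}\Big|\Pr(M_n<x)-\exp\big(-e^{-\theta_*(x-\hat b_n)}\big)\Big|\to0,$$
*and $\mathbb E[M_n]=\mathbb E\lfloor\hat b_n+\mathcal G/\theta_*\rfloor+o(1/\theta_*)$, where $\mathcal G$ is a standard Gumbel variable.*

*Proof.* Constants in this proof may depend on $p_0$.

(a) We may assume that $K$ is large, so that $1/L\le\delta\le1$. Let $x_0$ be the largest integer with $\Lambda(x_0)\ge L$. It exists because $\Lambda(0)\ge K$. Since $\Pr(T=k+1)\ge p\Pr(T=k)$, we have $\Lambda(x)\le L/p_0$ for all $x\ge x_0$.

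Fix such an $x$. Then $\Pr(T\ge x)\le L/(p_0K)$. So $x\ge1$, and $0<\theta<\log(1/p_0)$ by Lemma 2. We claim that $\varepsilon\lesssim\delta$. If $\varepsilon>\delta$, then (4) gives
$$L\gtrsim\delta h^{-3/2}e^{h(L-I)}.$$
If $I\le L/2$, the right side is at least $c\sqrt K/L$, which is impossible for large $K$. Hence $I>L/2$, and (3) gives $\varepsilon\le(1+\theta)/(\theta\sigma)\lesssim\delta$.

Theorem 2 now proves the bound for $x\ge x_0$. For $x<x_0$ it follows from monotonicity and $e^{-\Lambda(x_0)}\le1/K$.

(b) By (3), $\theta_*v\to\infty$, while $\theta_*$ is bounded. So $\rho_*\asymp1/\theta_*=o(v)$, and $h\mu_*-b=o(v)$ by (11).

Put $m=Mh$ and $k_*=h\mu_*$. Since $v^2=k_*+k_*^2/m\to\infty$, we have $k_*\to\infty$ and $v\lesssim k_*$. Stirling's formula for $k!$ and $(k+m)!$ gives
$$Q_*(T=k)=\big(1+O(1/k)\big)\frac{g(m)\,e^{-J(k)}}{\sqrt{k+k^2/m}},\qquad J(k)=k\log\frac k{k_*}-(k+m)\log\frac{k+m}{k_*+m}.$$
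Here $J(k_*)=J'(k_*)=0$, $J''(k)=1/(k+k^2/m)$ and $g(m)\asymp1$. Therefore $Q_*(T=k)\sim g(m)/v$ whenever $k-k_*=o(v)$.

Insert this in (10), and bound the terms with large $\theta_*i$ by Lemma 1(a). For each fixed $u$, we obtain
$$\Lambda(x-Mh)\sim e^{-\theta_*(x-\hat b_n)}\quad\text{uniformly over integers $x$ with }|x-b_n|\le u\rho_* .$$
By (a), the two distribution functions differ by $o(1)$ on this window. Outside it, both have exponential tails on the scale $\rho_*$, by Theorem 3 and $\hat b_n-b_n=O(\rho_*)$. Letting $u\to\infty$ proves the first claim. Summing the differences over $x\in\mathbb Z$ proves the second. ∎

For $n$ independent paths, the exponent in (a) would be $n\Pr(T\ge x)$. At constant height, the extremal index is therefore $1/h$.

**Remark.** For $M=1$ the rate in (a) is optimal, and the restriction on $p$ cannot be dropped. Indeed, take $h=2$. With $\pi$ as in Theorem 2,
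$$K\pi=Kp^x+K(1-p)p^x\sum_{j=1}^xp^{-j}\big(1-(1-p^j)^K\big),\qquad \Lambda=\tfrac12K^2p^x\big(1+(1-p)x\big).$$
Fix $p$, put $j_0=\log_{1/p}K$, and let $x=\lfloor2j_0+\log_{1/p}j_0\rfloor$. Splitting the sum at $j_0$ shows that it equals $K(x-j_0+O(1))$. Thus $\Lambda$ is of order $1$, and $K\pi-\Lambda$ is of order $\log L/L$. On the other hand, for $p=1/K$ and $x=2$, we get $\Lambda\to3/2$ but $K\pi\to2-1/e$.

## IX. Conclusion

A lossy multicast tree with $n$ leaves and height $h$ behaves like $n/h$ independent paths. For all values of the parameters, this determines the upper tail of the completion time up to absolute factors, and its location up to $O(1+1/\theta_*)$. For large degree and $p$ bounded away from zero, it determines the asymptotic distribution.

We did not compute the absolute constants. We also did not identify a limit law when $K$ stays bounded and $M\to\infty$, or when $p\to0$, although Theorems 1 and 3 hold in both regimes.

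## Appendix A: Proof of Lemma 1

Let $F=\max f=f(k_0)$ and $D=\lceil e/F\rceil$. Unimodality gives $f(k_0\pm D)\le1/D\le F/e$. By log-concavity, $f(k_0+i)\le Fe^{1-|i|/D}$ for all $i$. Hence $1+v+|m-k_0|\lesssim1/F$. Chebyshev's inequality gives $F\gtrsim1/(1+v)$. So
$$f(k)\lesssim(1+v)^{-1}e^{-c|k-m|/(1+v)},$$
which proves (a).

If $v\ge1/4$, then $\mathbb E(Z-m)^4\lesssim v^4$. By Hölder's inequality, $\mathbb E(Z-m)^\pm=\frac12\mathbb E|Z-m|\gtrsim v$. The Paley–Zygmund inequality gives (b).

For $v\ge1/4$, (b) and Chebyshev's inequality give integers in $[m-Cv,m-cv]$ and in $[m+cv,m+Cv]$ at which $f\gtrsim1/v$. Unimodality then gives (c). If $v<1/4$ and $|k-m|\le1/2$, then $\Pr(Z\ne k)\le4v^2\le1/4$, which again gives (c).

In (d), Markov's inequality gives $f(0)\ge3/4$, so $f(1)/f(0)\le1/3$. Thus $f(k)\le3^{1-k}f(1)$ for $k\ge1$, and $f(1)\le m\le\mathbb EZ^3\lesssim f(1)$. ∎

## Appendix B: Proof of Lemma 3

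Let $q_j(s,y)$ be the $Q$-probability of the event defining $B_j(s,y)$. Then $B_j(s,y)=e^{\kappa j-\theta(s-y)}q_j(s,y)$. Put
$$V^+(s)=\sum_{j\ge0}\ \sum_{0\le u\le s}q_j(u,0),\qquad V^-(y)=\sum_{j\ge0}\ \sum_{0\le u\le y}q_j(0,u).$$
By time reversal, $q_j(0,u)=Q(S_j=\min_{i\le j}S_i=-u)$. So $V^+$ and $V^-$ are the renewal functions of the weak ascending and descending ladder heights. It suffices to prove
$$q_j(s,y)\lesssim w_jV^+(s)V^-(y),\qquad V^+(s)\lesssim1+\frac s{1+\sigma},\qquad V^-(y)\lesssim1+\frac y\tau .$$

*One-sided bounds.* On the event $S_j=s$, extend the steps periodically, so that $S_{i+j}=S_i+s$ for all $i\in\mathbb Z$. Call $r$ a *record* if $S_r\ge S_i$ for all $i\le r$. Since $s\ge0$, it is enough to check $r-j\le i\le r$. By invariance under rotation of the steps,
$$Q(S_j=s,\ r\text{ is a record})=q_j(s,0)\quad\text{for every }r.$$

Let $m=\lfloor j/2\rfloor$. If $r\in[0,m]$ is a record, then so is $r+j$. Hence the event
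$$E_r=\Big\{S_r=\max_{0\le i\le r}S_i,\ \ \max_{0\le i\le m}S_i\le S_r+s\Big\}$$
occurs. This event depends only on the first $m$ steps, so
$$(m+1)\,q_j(s,0)\le\sup_uQ(S_{j-m}=u)\sum_{r=0}^mQ(E_r).$$
Define
$$u_r=Q\Big(S_r=\max_{0\le i\le r}S_i\Big),\quad v_r=Q\Big(S_r=\max_{0\le i\le r}S_i\le s\Big),\quad d_r=Q(S_1<0,\dots,S_r<0),$$
with $d_0=1$. Splitting at the last time the maximum is attained gives
$$Q(E_r)=\sum_{i=0}^{m-r}u_rv_id_{m-r-i},\qquad\sum_{r=0}^lu_rd_{l-r}=1\quad(l\ge0).$$
Thus $\sum_rQ(E_r)=\sum_{i\le m}v_i\le V^+(s)$. Lemma 1(a) now yields $q_j(s,0)\lesssim w_jV^+(s)$. The same argument for $-S$ gives $q_j(0,y)\lesssim w_jV^-(y)$.

*Two-sided bound.* Splitting at a time of the maximum gives
$$q_j(s,y)\le\sum_{i=0}^j\ \sum_{(s-y)^+\le u\le s}q_i(u,0)\,q_{j-i}(0,u-s+y).$$
For $i\ge j/2$, bound the first factor by $Cw_jV^+(s)$, and sum the second to at most $V^-(y)$. For $i<j/2$, exchange the roles of the two factors.

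*Renewal functions.* Suppose that, with probability at least $c$, the first ladder height exists and has size at least $d$. The ladder process passes $y$ after $\lfloor y/d\rfloor+1$ such increments, so its renewal function at $y$ is at most $(1+y/d)/c$.

Outside the sparse case, the mean of $X_1$ lies in $[0,c_2\sigma]$. For small $c_2$, Lemma 1(b) allows $d=c\sigma$ in both directions.

In the sparse case, $Q(X_1=-a)\ge3/4$, so $d=a\asymp\tau$ serves for $V^-$. By Lemma 1(d), with probability at least $c$ the first nonzero $W_i$ has index at most $1/(2a)$. On this event the first ascending ladder height is at least $1/2$, so $d=1/2$ serves for $V^+$. ∎

## Appendix C: Proof of Lemma 4

We have $e^{\kappa h}=ne^{-hI+\theta z}$ and $\rho/(1+\sigma\sqrt h)\le\varepsilon\lesssim1$. So (4) gives $A_h\asymp e^{\theta z}\Lambda$.

The sequence $\log A_j$ is convex, so $A_j\le\max\{A_1,A_h\}$. From $A_1=\varepsilon e^\kappa$ and $A_h\ge\varepsilon h^{-3/2}e^{\kappa h}$, we get
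$$A_1\le\varepsilon^{1-1/h}(h^{3/2}A_h)^{1/h}\lesssim1+A_h.$$

For the sum, let $i=\min\{k,h-k\}$. Since $w_{h-i}\lesssim w_h$, we have $A_kA_{h-k}\lesssim A_h\rho w_i$. Outside the sparse case, $\rho w_i\le3\varepsilon i^{-3/2}$. The claim follows because $3\gamma/2\ge9/8$ and $\varepsilon^\gamma\le e\varepsilon$.

In the sparse case, $\rho\asymp\varepsilon\asymp t\asymp1$ and $\theta a\gtrsim1$. Let $D=\lfloor1/a\rfloor$. For any $D$ consecutive values of $k$, the points $ak$ are $a$-separated modulo $1$. The sum of $e^{-t\theta\|ak\|/2}$ over these values is therefore at most $2/(1-e^{-t\theta a/2})\lesssim1$.

For $r\ge0$, the values of $k$ with $rD<i\le(r+1)D$ are covered by two such runs. On them $w_i\lesssim(1+r)^{-3/2}$, since $\sigma^2D\ge aD\ge1/2$. Summing $(1+r)^{-3\gamma/2}$ over $r$ completes the proof. ∎

## Appendix D: Proof of Proposition 1

We use two geometric sums. By (6), for $u\ge0$,
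$$\sum_{i\ge0}\Big(1+\frac{u+i}{1+\sigma}\Big)e^{-\theta(u+i)}\lesssim\rho\Big(1+\frac u{1+\sigma}\Big)e^{-\theta u}.\tag{12}$$
If $0<\beta\le1$ and $y$ ranges over the nonnegative points of $ak+\mathbb Z$ or of $-ak+\mathbb Z$, then
$$\sum_ye^{-\beta\theta y}\le\frac\rho\beta\,e^{-\beta\theta\|ak\|}.\tag{13}$$
Below, $s$ ranges over $\{z,z+1,\dots\}$.

**Part (a).** By Lemma 3, (12) and Lemma 4,
$$\ell=\sum_sB_h(s,0)\lesssim A_hUe^{-\theta z}\asymp U\Lambda.$$

On the event $S_h\ge z$, extend the $h$ steps periodically as in Appendix B. Let $G$ be the number of records in $\{1,\dots,h\}$, and set $G=0$ off this event. A late leaf is good exactly when $h$ is a record. Rotation invariance therefore gives $\ell=\frac nh\mathbb EG$. Any maximiser of $S$ over $\{1,\dots,h\}$ is a record, so $G\ge1$ on the event. Thus $\ell\ge\Lambda$.

We next show that $\ell\gtrsim U\Lambda$. If $h=1$, then $U\le2$ and we are done, so let $h\ge2$. If $r<r'$ are consecutive records, then $S_{r'-1}\le S_r$, and so $S_{r'}-S_r\le X_{r'}$. Summing over one period shows that $z\le S_h\le\sum_rX_r$, where $r$ runs over the records in $\{1,\dots,h\}$. By rotation invariance and the Cauchy–Schwarz inequality,
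$$(z\Lambda)^2\le\big(n\,\mathbb E[X_h;\text{good}]\big)^2\le\ell\cdot n\,\mathbb E[X_h^2;\text{good}].$$
Condition on the last step. Lemma 3, (12) and $e^\kappa A_{h-1}\lesssim A_h$ give
$$n\,\mathbb E[X_h^2;\text{good}]=\sum_s\sum_{y\ge0}y^2e^{\kappa-\theta y}Q(X_1=y)B_{h-1}(s,y)\lesssim U\Lambda\,\mathbb E_Q\Big[(X_1^+)^2\Big(1+\frac{X_1^+}\tau\Big)\Big].$$
The last expectation is at most $C(1+\sigma)^2$. This follows from Lemma 1(d) and $X_1^+\le W_1$ in the sparse case, and from Lemma 1(a) otherwise. Hence $\ell\gtrsim\Lambda(U-1)^2/U$. Together with $\ell\ge\Lambda$, this gives $\ell\gtrsim U\Lambda$.

Finally, let $z=0$ and $\varepsilon\le1/4$, which excludes the sparse case. If $j<h$ and $h$ are both records, then each of the segments $[0,j]$ and $[j,h]$ ends at its own maximum. Also $\sum_{u\ge0}B_j(u,0)\lesssim A_j$, by Lemma 3 and (12). Rotation invariance and Lemma 4 now give
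$$\ell-\Lambda\le\frac nh\mathbb E[G(G-1)]\lesssim\sum_{j=1}^{h-1}A_jA_{h-j}\lesssim\varepsilon\Lambda .$$

**Part (b).** Consider two good leaves whose last common ancestor has depth $h-k$, where $1\le k\le h-1$. Let their final values be $s$ and $s+i$, with $i\ge0$. The ancestor has value $s-y$, where $y\ge0$ and $y\in-ak+\mathbb Z$. The shared segment and the two branches are independent, so
$$\Delta\le2\sum_{k=1}^{h-1}\sum_{s,y}B_{h-k}(s,y)\,B_k(y,0)\sum_{i\ge0}B_k(y+i,0).$$
By Lemma 3, (6) and (12),
$$\Delta\lesssim Ue^{-\theta z}\sum_{k=1}^{h-1}A_{h-k}A_k^2\;\frac1\rho\sum_y(1+\theta y)^3e^{-\theta y}.$$
By (13), $\rho^{-1}\sum_y(1+\theta y)^3e^{-\theta y}\lesssim e^{-\theta\|ak\|/2}$. Bound one factor $A_k$ by $C(1+A_h)$, and apply Lemma 4 with $\gamma=1$. This proves (b).

**Part (c).** A peak at depth $h-k$ has value $z+y$, where $y\ge0$ and $y\in ak+\mathbb Z$. Its path from the root ends at its maximum. Below it, some path never exceeds this value and ends at most $y$ lower. Hence
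$$R\le\sum_{k=1}^{h-1}\sum_yB_{h-k}(z+y,0)\,\min\Big\{1,\sum_{0\le y'\le y}B_k(0,y')\Big\}.$$
By Lemma 3 and (6), the innermost sum is at most $CA_k(1+\varepsilon\theta y)e^{\theta y}$. Using $\min\{1,u\}\le u^{1-t}$, we obtain
$$R\lesssim Ue^{-\theta z}\sum_{k=1}^{h-1}A_{h-k}A_k^{1-t}\;\frac1\rho\sum_y(1+\varepsilon\theta y)^2e^{-t\theta y}.$$
Since $\varepsilon\lesssim t$, we have $(1+\varepsilon\theta y)^2\lesssim e^{t\theta y/2}$. By (13), $\rho^{-1}$ times the sum over $y$ is at most $Ct^{-1}e^{-t\theta\|ak\|/2}$. Now use $A_{h-k}^t\lesssim(1+A_h)^t$, and apply Lemma 4 with $\gamma=1-t$. This proves (c). ∎
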